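# A SHARP INTEGRAL TEST FOR NORM CONVERGENCE OF PROXIMAL POINT ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal point iterations converge in norm when the objective is even, but only weakly in the examples going back to Güler and Hundal. We locate the boundary between these two behaviours. For continuous lattice norms on an $L_2$ space, we show that a growth condition $\|x\|_Y^p\le\varphi(x)\le\|x\|_Z^q$ on the unit ball forces norm convergence of all iterations starting there if and only if an explicit integral diverges. We also determine exactly which moduli of asymmetry can replace evenness, and we prove a corresponding test for alternating projections.

## 1. Introduction

Let $X$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$, and closed unit ball $B$. Let $\varphi:X\to\,]-\infty,+\infty]$ be a proper, lower semicontinuous, convex function that attains its minimum. After subtracting a constant, we always assume $\min\varphi=0$. A *proximal point iteration* for $\varphi$ is a sequence satisfying

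$$(1.1)\qquad(\forall n\in\mathbb N)\quad x_{n+1}=\operatorname*{argmin}_{x\in X}\Big[\varphi(x)+\frac1{2\gamma_n}\|x-x_n\|^2\Big]$$

for some *parameters* $\gamma_n>0$. The method is due to Martinet [12]. When $\sum_n\gamma_n=+\infty$, the iterates converge weakly to a minimizer by a theorem of Brézis and Lions [7].

Güler [9], building on Baillon [1], showed that norm convergence can fail. Bauschke, Burke, Deutsch, Hundal, and Vanderwerff [2] obtained a simpler example by recognizing Hundal's alternating projections [10] as an instance of the Support Point Algorithm. Hundal's construction was revisited in [13, 11], and recently by Bauschke and Tung [4].

The classical sufficient conditions for norm convergence (see [16]) are of two kinds. Those of the first kind, such as compactness or uniform convexity, make every bounded minimizing sequence approach the solution set in norm. They therefore exclude ill-posed problems. Those of the second kind rest on symmetry. Bruck [8] treated gradient flows of even functions, the discrete version is in [7], and Okochi [15] allowed the reflection $x\mapsto-x$ to be combined with a shrinking factor.

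Our goal is to find where the positive results end and the counterexamples begin. For an ill-posed problem, one typically has estimates

$$(1.2)\qquad(\forall x\in B)\quad\|x\|_Y^p\le\varphi(x)\le\|x\|_Z^q$$

in norms weaker than that of $X$, where $p,q\ge1$. Suppose that $X=L_2(\mu)$ and that both norms are continuous lattice norms. This covers weighted sequence spaces and, through the Fourier transform, Sobolev norms of negative order. Let $\Lambda(t)$ be the best constant in the interpolation inequality

$$(1.3)\qquad\|x\|\le\Lambda(t)\max\big\{t^{1/p}\|x\|_Y,\ t^{-1/q}\|x\|_{Z^*}\big\},$$

where $\|\cdot\|_{Z^*}$ is dual to $\|\cdot\|_Z$. Our main result, Theorem 5.1, states that *a consistent condition (1.2) forces norm convergence of all proximal point iterations starting in $B$ if and only if*

$$(1.4)\qquad\int_1^{\infty}\frac{dt}{t\,\ln^2\!\big(2+\Lambda(t)\big)}=+\infty.$$

We also obtain the sharp form of the evenness theorem (Theorem 6.1). For instance, let $0\le\sigma\le1$ and suppose that $\varphi(0)=0$ and

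$$\varphi(-x)\le h\exp\big((1+|\ln h|)^\sigma\big)\quad\text{whenever }x\in B,\ 0<h\le1,\ \varphi(x)\le h.$$

In $\ell_2$, this guarantees norm convergence from starting points in $B$ exactly when $\sigma\le1/2$. To our knowledge, neither threshold was known.

Section 2 gives a sufficient condition for norm convergence that is valid in every Hilbert space. In Section 3 we characterize, by means of an action integral, the functions whose iterations with bounded parameters all converge in norm. It follows that this property depends only on the size of $\varphi$ up to constant factors. Section 4 constructs the counterexamples, and Section 5 proves the test. Almost even functions, the Support Point Algorithm, and alternating projections are treated in Section 6.

Our notation follows [3]. In particular, $\varphi^*$ is the Fenchel conjugate, and $\iota_C$, $P_C$, and $d(\cdot,C)$ are the indicator function, projector, and distance function of a closed convex set $C$. The words *increasing* and *decreasing* are meant in the non-strict sense.

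## 2. A sufficient condition for norm convergence

Write $S=\operatorname{argmin}\varphi$ and $C_k=\{x:\varphi(x)\le e^{-k}\}$ for $k\in\mathbb Z$. The rule (1.1) means that $(x_n-x_{n+1})/\gamma_n\in\partial\varphi(x_{n+1})$. Hence, for every $y\in X$,

$$(2.1)\qquad\|x_{n+1}-y\|^2+\|x_{n+1}-x_n\|^2+2\gamma_n\big(\varphi(x_{n+1})-\varphi(y)\big)\le\|x_n-y\|^2.$$

The choice $y=x_n$ gives

$$(2.2)\qquad\|x_{n+1}-x_n\|^2\le\gamma_n\big(\varphi(x_n)-\varphi(x_{n+1})\big).$$

If $\sum_n\gamma_n<+\infty$, then (2.2) and the Cauchy–Schwarz inequality show that $(x_n)$ converges in norm. Otherwise $\varphi(x_n)\downarrow0$ by (2.1) and (2.2), and $(x_n)$ converges weakly to a point of $S$ [7].

**Proposition 2.1** (iterations that do not converge in norm)**.** *Suppose a proximal point iteration $(x_n)$ converges weakly to $0$, but not in norm. For $k\in\mathbb N$, let $v_k$ be the first iterate in $C_k$. Then $\|v_k\|\to\rho$ for some $\rho>0$, and:*

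(i) $\sup\langle v_k,S\rangle\to0$;

(ii) $(\forall r>0)\ \inf\langle v_k,C_k\cap rB\rangle\to0$;

(iii) $\sum_k\|v_{k+1}-v_k\|^2<+\infty$.

*Proof.* We have $0\in S$. By (2.1), $\|x_n\|\downarrow\rho>0$ and $x_{n+1}-x_n\to0$. The values $h_n=\varphi(x_n)$ are strictly positive, since otherwise the sequence would eventually be constant. Thus $v_k=x_{n_k}$ with $n_k\to\infty$.

(i): If $z\in S$ and $m\ge n$, then $\|x_m-z\|\le\|x_n-z\|$. Squaring and letting $m\to\infty$ yields $2\langle x_n,z\rangle\le\|x_n\|^2-\rho^2$.

(ii): The infimum is at most $0$. If (ii) fails, then there are $\eta>0$ and, along a subsequence, points $y_k\in C_k$ such that $\langle v_k,y_k\rangle\le-\eta$ and $y_k$ converges weakly to some $y$. Fix $j$. For $n+1<n_k$ we have $h_{n+1}>\varphi(y_k)$. So (2.1) gives $\|x_{n_k-1}-y_k\|\le\|x_j-y_k\|$ as soon as $n_k>j$. Since $x_{n_k-1}-v_k\to0$, squaring and letting $k\to\infty$ yields

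$$\rho^2+2\eta\le\|x_j\|^2-2\langle x_j,y\rangle.$$

The right side tends to $\rho^2$ as $j\to\infty$, a contradiction.

(iii): Let $n_k\le n<n_{k+1}$, so that $e^{-k-1}<h_n\le e^{-k}$. Set $\Delta_n=\|x_n\|^2-\|x_{n+1}\|^2$. By (2.1), $\Delta_n\ge\|x_{n+1}-x_n\|^2+2\gamma_nh_{n+1}$. Multiplying by $h_n-h_{n+1}$ and using (2.2), we get

$$\Delta_n(h_n-h_{n+1})\ge(h_n+h_{n+1})\|x_{n+1}-x_n\|^2\ge e^{-k-1}\|x_{n+1}-x_n\|^2.$$

The differences $h_n-h_{n+1}$ in this range add up to at most $e^{-k}$. The Cauchy–Schwarz inequality therefore gives

$$\|v_{k+1}-v_k\|^2\le e\big(\|v_k\|^2-\|v_{k+1}\|^2\big),$$

and the right side is summable. $\square$

The next lemma is the source of the square in (1.4).

**Lemma 2.2.** *Suppose $\sum_k\|v_{k+1}-v_k\|^2<+\infty$, and let $m_k\in\{1,2,\dots,+\infty\}$ satisfy $\sum_km_k^{-2}=+\infty$. Then there is a subsequence of indices $k$ along which $m_k\le k/2$ and $v_{k+m_k}-v_{k-m_k}\to0$.*

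*Proof.* Assume not. Then there are $\eta>0$ and $k_0$ such that $\|v_{k+m_k}-v_{k-m_k}\|\ge\eta$ on $E=\{k\ge k_0:m_k\le k/2\}$. With $J_k=[k-m_k,k+m_k]$, this implies

$$(\forall k\in E)\quad\frac1{m_k}\le\frac2{\eta^2}\sum_{i\in J_k}\|v_{i+1}-v_i\|^2.$$

Let $F\subseteq E$ be finite. Go through $F$ in order of increasing $m_k$, and select an index if its interval is disjoint from those already selected. For each $k\in F$, there is a selected $j$ with $m_j\le m_k$ and $J_j\cap J_k\ne\varnothing$. Hence $m_k\ge\max\{m_j,|k-j|/2\}$. Since

$$\sum_{k\in\mathbb Z}\max\{m_j,|k-j|/2\}^{-2}\le\frac{4m_j+1}{m_j^2}+\frac4{m_j}\le\frac9{m_j},$$

we obtain $\sum_{k\in F}m_k^{-2}\le18\eta^{-2}\sum_i\|v_{i+1}-v_i\|^2$. Thus $\sum_{k\in E}m_k^{-2}<+\infty$. The indices outside $E$ also contribute a finite sum, contrary to the hypothesis. $\square$

**Theorem 2.3** (approximate reflections)**.** *Let $D\subseteq X$ be bounded. Suppose that for every $\varepsilon>0$ there are $c>0$ and $m_k\in\{1,2,\dots,+\infty\}$, with $\sum_km_k^{-2}=+\infty$, that have the following property: whenever $m_k<+\infty$ and $x\in D\cap C_{k+m_k}$, some $z\in S$ satisfies*

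$$\|x-z\|\le1/c\quad\text{and}\quad d\big(z+c(z-x),\,C_{k-m_k}\big)\le c\varepsilon.$$

*Then every proximal point iteration contained in $D$ converges in norm.*

*Proof.* Suppose that some iteration in $D$ does not. The hypothesis is invariant under translations, so we may assume that the weak limit is $0$. Take $v_k$ and $\rho$ from Proposition 2.1, and take $c$ and $(m_k)$ corresponding to $\varepsilon=\rho/2$.

Along the subsequence from Lemma 2.2, write $v_k^\pm=v_{k\pm m_k}$. Then $\langle v_k^-,v_k^+\rangle\to\rho^2$. By hypothesis, there are $z_k\in S$ and $b_k\in B$ such that the points

$$y_k=(1+c)z_k-cv_k^++c\varepsilon b_k$$

form a bounded sequence with $y_k\in C_{k-m_k}$. Proposition 2.1(i) gives

$$\limsup_k\langle v_k^-,y_k\rangle\le-c\rho^2+c\varepsilon\rho<0.$$

Since $k-m_k\to\infty$, this contradicts Proposition 2.1(ii). $\square$

**Remark 2.4.** Comparing the orbit with reflections of its later points is Bruck's idea [8]. The classical conditions correspond to $m_k=1$ for all large $k$, with $c$ small:

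- If $\varphi(-\lambda x)\le\varphi(x)$ for some $\lambda>0$ and all $x$, take $z=0$.
- If $S$ has an interior point, take that point for $z$.
- If $d(x,S)\to0$ as $\varphi(x)\to0$ with $x\in D$, take $z=P_Sx$.

Proposition 2.1(iii) is what allows $(m_k)$ to be unbounded.

## 3. Curves of finite action

In this section $\varphi(0)=0$, so that $\varphi$ and $\varphi^*$ are both nonnegative.

**Definition 3.1** (action)**.** A *curve* is a continuous, piecewise $C^1$ map $\xi:[T_0,+\infty[\,\to X$ such that $\|\xi(\cdot)\|$ is decreasing. We write $\dot\xi$ for its right derivative. For $T\ge T_0$, set

$$A_T(\xi)=\int_T^\infty\Big(\varphi(\xi)+\varphi^*(-\dot\xi)+\|\dot\xi\|^2\Big)\,dt.$$

The curve has *finite action* if $A_{T_0}(\xi)<+\infty$.

The first two terms come from the variational principle of Brézis–Ekeland [6] and Nayroles [14]; see [17] for its use in time discretization. The next lemma is an error estimate of that type. The *interpolant* of an iteration, started at time $T$, is the piecewise affine map $x(\cdot)$ with $x(t_n)=x_n$, where $t_n=T+\sum_{i<n}\gamma_i$.

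**Lemma 3.2** (shadowing)**.** *Let $\xi$ be a curve. Let $(x_n)$ be a proximal point iteration with $x_0=\xi(T)$ and parameters $\gamma_n\le\Gamma$. Then, wherever the interpolant is defined,*

$$\|x(t)-\xi(t)\|^2\le(2+\Gamma)A_T(\xi).$$

*Proof.* Let $t_n<t<t_{n+1}$, and put $g=(x_n-x_{n+1})/\gamma_n\in\partial\varphi(x_{n+1})$ and $r=t_{n+1}-t$. Then $\dot x=-g$ and $x(t)=x_{n+1}+rg$. We use $\langle\dot\xi,\xi\rangle\le0$, the subgradient inequality, and the Fenchel–Young inequality. Almost everywhere,

$$\begin{aligned}
\frac{d}{dt}\,\frac12\|x-\xi\|^2
&\le\langle g,\xi-x_{n+1}\rangle+\langle-\dot\xi,x_{n+1}\rangle-r\|g\|^2-r\langle\dot\xi,g\rangle\\
&\le\big(\varphi(\xi)-\varphi(x_{n+1})\big)+\big(\varphi(x_{n+1})+\varphi^*(-\dot\xi)\big)+\frac\Gamma4\|\dot\xi\|^2.
\end{aligned}$$

Now integrate from $T$. $\square$

**Theorem 3.3** (action criterion)**.** *The following are equivalent:*

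(i) *every proximal point iteration for $\varphi$ with bounded parameters converges in norm;*

(ii) *every curve of finite action converges in norm as $t\to+\infty$.*

*Proof.* (i)⇒(ii): Let $\xi$ have finite action. The iteration with $\gamma_n\equiv1$ starting at $\xi(T)$ converges in norm. By Lemma 3.2,

$$\limsup_{t,t'\to\infty}\|\xi(t)-\xi(t')\|\le2\sqrt{3A_T(\xi)}.$$

The right side tends to $0$ as $T\to\infty$.

(ii)⇒(i): Let $\gamma_n\le\Gamma$. We may assume that $\sum_n\gamma_n=+\infty$ and, after dropping the first term, that $\varphi(x_0)<+\infty$. It suffices to show that the interpolant is a curve of finite action. With $g$ and $r$ as above,

$$0\le\varphi(x_{n+1})+\varphi^*(g)=\langle g,x_{n+1}\rangle\le\frac{\|x_n\|^2-\|x_{n+1}\|^2}{2\gamma_n}.$$

In particular, $\langle\dot x,x\rangle=-\langle g,x_{n+1}\rangle-r\|g\|^2\le0$. On $[t_n,t_{n+1}]$ we have $\varphi(x(t))\le\varphi(x_n)$. Therefore

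$$\int\big(\varphi(x)+\varphi^*(-\dot x)\big)\,dt\le\tfrac12\|x_0\|^2+\Gamma\varphi(x_0).$$

Finally, $\int\|\dot x\|^2\,dt\le\varphi(x_0)$ by (2.2). $\square$

The following consequence explains why growth conditions are a natural language for the problem.

**Corollary 3.4** (comparison)**.** *Let $\psi$ be convex and lower semicontinuous. Suppose that on every bounded set, $c\psi\le\varphi\le c^{-1}\psi$ for some $c\in\,]0,1[$. Then property (i) of Theorem 3.3 holds for $\varphi$ if and only if it holds for $\psi$.*

*Proof.* An iteration starting in $rB$ stays there, so it is unchanged when $\iota_{rB}$ is added to the objective. Hence (i) holds for a function if and only if it holds after adding $\iota_{rB}$, for every $r>0$. We may thus assume that one constant $c$ works on all of $X$.

Then $\varphi^*(cv)\le c\psi^*(v)$ for all $v$. Consequently, if $\xi$ has finite action for $\psi$, then $t\mapsto\xi(ct)$ has finite action for $\varphi$. The roles of $\varphi$ and $\psi$ are symmetric, so the result follows from Theorem 3.3. $\square$

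## 4. Placing Hundal's curve between two lattice norms

In this section and the next, $X=L_2(\mu)\ne\{0\}$ for a $\sigma$-finite measure $\mu$. A norm on $X$ is a *lattice norm* if $|x|\le|y|$ implies that the norm of $x$ is at most that of $y$. We fix continuous lattice norms $\|\cdot\|_Y$ and $\|\cdot\|_Z$ on $X$, and exponents $p,q\in[1,+\infty[$, such that

$$(4.1)\qquad(\forall x\in B)\quad\|x\|_Y^p\le\|x\|_Z^q.$$

This condition just says that (1.2) can be satisfied. Set

$$\|x\|_{Z^*}=\sup\{\langle x,y\rangle:\|y\|_Z\le1\},\qquad N_s(x)=\max\big\{e^{s/p}\|x\|_Y,\ e^{-s/q}\|x\|_{Z^*}\big\}.$$

These are again lattice norms, except that they may take the value $+\infty$. The constant in (1.3) is

$$\Lambda(e^s)=\sup_{x\ne0}\frac{\|x\|}{N_s(x)}.$$

It is finite because $\|\cdot\|_Z$ is continuous. Define

$$w(s)=\ln\big(2+\Lambda(e^s)\big)\ge\ln2.$$

Since $N_{s'}\le e^{|s-s'|}N_s$, the function $w$ is $1$-Lipschitz. The integral in (1.4) equals $\int_0^\infty w(s)^{-2}\,ds$.

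Hundal's curve [10] runs along quarter circles through an orthonormal sequence. We first find vectors that can play this role for the given norms.

**Lemma 4.1.** *Suppose $\int_0^\infty w^{-2}<+\infty$. Let $s_0$ be sufficiently large, and put $s_{j+1}=s_j+w(s_j)/8$. Then there are unit vectors $(u_j)_{j\ge1}$ such that:*

(i) $N_s(u_j)\le w(s)^{-2}$ *for all* $s\in[s_{j-1},s_{j+1}]$;

(ii) *any two of the vectors are equal or orthogonal;*

(iii) *if $u_j\ne u_{j+1}$, then $u_j\perp u_k$ for all $k>j$.*

*Proof.* Since $w$ is Lipschitz and $w^{-2}$ is integrable, $w(s)\to+\infty$. Write $w_j=w(s_j)$ and $I_j=[s_{j-1},s_{j+1}]$. We have

$$(4.2)\qquad\tfrac78w_j\le w\le\tfrac98w_j\quad\text{on }[s_j,s_{j+1}].$$

Hence $\int_{s_j}^{s_{j+1}}w^{-2}\ge8/(81w_j)$. By taking $s_0$ large, we may assume that

$$(4.3)\qquad\sum_j1/w_j\le1,$$

and that $w$ exceeds any prescribed constant on $[s_0,+\infty[$. The latter is used below without further comment.

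Call a unit vector $u$ *$j$-good* if $N_{s_j}(u)\le e^{-w_j/4}$. For $s\in I_j$, (4.2) gives $|s-s_j|\le w_j/7$ and $w(s)\le8w_j/7$. So a $j$-good vector satisfies $N_s(u)\le e^{-3w_j/28}\le w(s)^{-2}$ on $I_j$, as required in (i).

By an *atom* we mean the indicator of an atom of $\mu$, scaled to have norm $1$ in $X$. For an atom $a$ we have $\|a\|_{Z^*}=1/\|a\|_Z<+\infty$. Moreover $|\langle x,a\rangle|\,a\le|x|$, and so

$$(4.4)\qquad|\langle x,a\rangle|\le N_s(x)/N_s(a).$$

Attach to $a$ the pair of integers

$$\kappa(a)=\big(\lceil\ln\|a\|_Y\rceil,\ \lceil\ln\|a\|_{Z^*}\rceil\big).$$

The second components of these pairs are bounded below.

*Claim 1: The lemma holds if there is a sequence of atoms along which $\|a\|_{Z^*}$ is bounded and $\|a\|_Y\to0$.*

Since $w(s)\le w(0)+s$ and $s_0$ is large, all these atoms satisfy $e^{-s/q}\|a\|_{Z^*}\le w(s)^{-2}$ for $s\ge s_0$. For each $j$, infinitely many of them also satisfy $e^{s/p}\|a\|_Y\le w(s)^{-2}$ on $I_j$. We can therefore choose the $u_j$ to be distinct atoms.

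From now on, assume that there is no such sequence. Then only finitely many of the pairs $\kappa(a)$ lie below any given pair in the product order of $\mathbb Z^2$. So each pair $\kappa(a)$ lies above a minimal one. Let $\mathcal U$ contain one atom for each minimal pair; it is empty if $\mu$ has no atoms. Each component of $\kappa$ is injective on $\mathcal U$. In addition, for every atom $a$ there is $a'\in\mathcal U$ with $N_s(a')\le eN_s(a)$ for all $s$.

*Claim 2: If no member of $\mathcal U$ is $j$-good, then there is a subspace $V_j\perp\mathcal U$ of dimension $M=\lfloor w_j\rfloor$ all of whose unit vectors are $j$-good.*

Because $\Lambda(e^{s_j})=e^{w_j}-2>e^{w_j}/2$, there is a unit vector $x$ with $N_{s_j}(x)\le2e^{-2w_j/2}=2e^{-w_j}$. Every atom $a$ has $N_{s_j}(a)>e^{-1-w_j/4}$. Thus (4.4) gives

$$\langle x,a\rangle^2\le30e^{-3w_j/2}\le\frac1{4M}.$$

By the injectivity just noted, an interval $]r,er]$ contains $N_{s_j}(a)$ for at most four atoms $a\in\mathcal U$, two for each term in the definition of $N_{s_j}$. All these values exceed $e^{-w_j/4}$. Consequently

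$$\sum_{a\in\mathcal U}\langle x,a\rangle^2\le4e^{-2w_j}\cdot4e^{w_j/2}\sum_{i\ge0}e^{-2i}\le\frac12.$$

Restrict the measure $x^2\,d\mu$ to the complement of the supports of the members of $\mathcal U$. The restriction has total mass at least $1/2$, and its atoms have mass at most $1/(4M)$. We can therefore choose, one after another, disjoint sets $E_1,\dots,E_M$ in this complement, each of mass between $1/(4M)$ and $1/(2M)$.

Let $V_j$ be the span of $x1_{E_1},\dots,x1_{E_M}$. A unit vector $u\in V_j$ satisfies $|u|\le2\sqrt M\,|x|$. Hence $N_{s_j}(u)\le4\sqrt{w_j}\,e^{-w_j}\le e^{-w_j/4}$, which proves the claim.

*Claim 3: There are unit vectors satisfying (i) and (ii).*

Whenever possible, let $u_j$ be a $j$-good member of $\mathcal U$. List the remaining indices in order of increasing $w_j$. By (4.3), at most $\lfloor w_j\rfloor$ indices $i$ satisfy $w_i\le w_j$, and $j$ is one of them. So $j$ has fewer than $\dim V_j$ predecessors in the list. We can thus choose a unit vector $u_j\in V_j$ orthogonal to the vectors chosen for those predecessors.

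*Claim 4: The vectors can be changed so that (iii) holds too.*

On $[s_0,+\infty[$ we have $w\ge2\max\{p,q\}$. There, $w(s)^2e^{s/p}$ is increasing and $w(s)^2e^{-s/q}$ is decreasing. For each $u$, the set $\{s\ge s_0:N_s(u)\le w(s)^{-2}\}$ is therefore an interval.

Set $u_1'=u_1$. If $u_j'\in\{u_k:k>j\}$, set $u'_{j+1}=u_j'$; otherwise set $u'_{j+1}=u_{j+1}$. By induction, $u_j'=u_i=u_k$ for some $i\le j\le k$. So the new sequence satisfies (ii), and it satisfies (i) by the interval property. If $u_j'\ne u_{j+1}'$, then $u_j'$ differs from every $u_k$ with $k>j$, hence from every $u_k'$ with $k>j$. This gives (iii). $\square$

**Proposition 4.2.** *Suppose $\int_0^\infty w^{-2}<+\infty$. Then some continuous convex function $\varphi:X\to[0,+\infty[$ satisfies (1.2) and has a curve of finite action on the unit sphere. If $p=q=1$, then $\varphi$ can be chosen sublinear.*

*Proof.* Take $(s_j)$ and $(u_j)$ from Lemma 4.1, with $s_0\ge0$ and $w\ge30$ on $[s_0,+\infty[$. For $j\ge1$ and $s\in[s_j,s_{j+1}]$, put $\zeta(s)=u_j$ if $u_j=u_{j+1}$, and otherwise put

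$$\zeta(s)=(\cos\tau)u_j+(\sin\tau)u_{j+1},\qquad\tau=\frac\pi2\cdot\frac{s-s_j}{s_{j+1}-s_j}.$$

Then $\|\zeta\|\equiv1$. By (4.2) and Lemma 4.1(i), $\zeta$ and its right derivative satisfy

$$(4.5)\qquad\|\zeta'(s)\|\le\frac{15}{w(s)},\qquad N_s(\zeta(s))\le\frac2{w(s)^2},\qquad N_s(\zeta'(s))\le\frac1{w(s)^2}.$$

For $t\ge T_0=e^{s_1}$, define

$$\xi(t)=\zeta(\ln t),\qquad\delta(t)=\frac1{t\,w(\ln t)^2}.$$

The function $\delta$ is integrable, and $t\delta(t)\le1$. From (4.5) we obtain

$$(4.6)\qquad\|\dot\xi(t)\|^2\le225\,\delta(t),\qquad\|\xi(t)\|_Y^p\le2\delta(t),\qquad\|\dot\xi(t)\|_{Z^*}\le t^{1/q}\delta(t).$$

*Claim 1: There is a constant $L\ge2$ such that $\langle-\dot\xi(t'),\xi(t)\rangle\le L\delta(t)$ for all $t,t'\ge T_0$.*

Write $t'=e^r$ and $t=e^s$. First let $r\le s$, with $r\in[s_j,s_{j+1}[$ and $\zeta'(r)\ne0$. Then $\zeta'(r)$ is a positive multiple of $-(\sin\tau)u_j+(\cos\tau)u_{j+1}$. Its inner product with later points of the same quarter circle is nonnegative. By Lemma 4.1(ii) and (iii), so is its inner product with every $u_k$, $k>j$. Hence $\langle-\dot\xi(t'),\xi(t)\rangle\le0$.

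Now let $r=s+d$ with $d>0$. On $[s,r]$ we have $1/w\le(1+d)/w(s)$, because $w\ge1$ is $1$-Lipschitz. Since $\zeta'(r)\perp\zeta(r)$, (4.5) gives

$$\langle-\dot\xi(t'),\xi(t)\rangle=e^{-r}\langle\zeta'(r),\zeta(r)-\zeta(s)\rangle\le225\,d(1+d)^2e^{-d}\,\delta(t).$$

The coefficient of $\delta(t)$ is bounded in $d$, so the claim follows.

Let $\beta=0$ if $q=1$, and let $\beta=1$ if $q>1$. Define

$$\varphi(y)=\max\Big\{\|y\|_Y^p,\ \sup_{t\ge T_0}\big(\langle-\dot\xi(t),y\rangle-\beta\delta(t)\big)\Big\}.$$

This function is convex, and it is continuous because $\dot\xi$ is bounded. It is sublinear when $p=q=1$.

*Claim 2: $\varphi$ satisfies (1.2).*

By (4.6) and the inequality $b\le\beta+b^q$, valid for $b\ge0$,

$$\langle-\dot\xi(t),y\rangle\le\delta(t)\,t^{1/q}\|y\|_Z\le\beta\delta(t)+\|y\|_Z^q.$$

Together with (4.1), this gives the upper bound in (1.2). The lower bound is immediate.

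Finally, $\varphi(\xi(t))\le L\delta(t)$ by Claim 1 and (4.6), while $\varphi^*(-\dot\xi(t))\le\delta(t)$ by the definition of $\varphi$. In view of the first estimate in (4.6), $\xi$ has finite action. $\square$

**Remark 4.3.** Bauschke and Tung [4] lift a Gaussian curve to height $e^{-F(\tau)}$. One of their sufficient conditions for failure of norm convergence is $\int d\tau/F'(\tau)<+\infty$. Under the substitution $s=F(\tau)$, $w=F'(\tau)$, their integral takes the form $\int w^{-2}\,ds$. The next theorem shows that a condition of this form constrains every counterexample satisfying (1.2), however it is constructed.

## 5. The integral test

**Theorem 5.1.** *Let $X=L_2(\mu)\neq\{0\}$ with $\mu$ $\sigma$-finite. Let $\|\cdot\|_Y$ and $\|\cdot\|_Z$ be continuous lattice norms on $X$, let $p,q\in[1,+\infty[$, and assume (4.1). Then the following alternative holds.*

(i) *If the integral in (1.4) diverges, then for every lower semicontinuous convex $\varphi$ satisfying (1.2), every proximal point iteration starting in $B$ converges in norm, whatever its parameters.*

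(ii) *If the integral converges, then there is a continuous convex $\varphi$ satisfying (1.2) with the following property. For every $\Gamma>0$, there is a unit vector $x_0$ such that all iterations starting at $x_0$ with parameters in $]0,\Gamma]$ satisfy $\inf_n\|x_n\|\ge1/2$. Those with $\sum_n\gamma_n=+\infty$ converge weakly to $0$, but not in norm. When $p=q=1$, the function $\varphi$ can be chosen sublinear.*

*Proof.* By convexity, (1.2) implies that $0$ is the only minimizer of $\varphi$. Iterations starting in $B$ therefore stay in $B$.

(i): Suppose that some iteration starting in $B$ does not converge in norm. Then it converges weakly to $0$. Take $v_k$ and $\rho\in\,]0,1]$ from Proposition 2.1.

*Claim 1: There are $z_k\in X$ with $v_k-z_k\to0$ and $\|z_k\|_{Z^*}\le e^{k/q}$.*

The set $Q_k=\{y\in B:\|y\|_Z\le e^{-k/q}\}$ is symmetric, and it lies in $C_k$ by (1.2). So $\eta_k=\sup\langle v_k,Q_k\rangle\in[0,1]$ tends to $0$ by Proposition 2.1(ii). By homogeneity,

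$$(\forall y\in X)\quad\langle v_k,y\rangle\le\eta_k\|y\|+e^{k/q}\|y\|_Z.$$

The right side is the support function of the weakly compact convex set $\eta_kB+\{z:\|z\|_{Z^*}\le e^{k/q}\}$. Hence $v_k$ belongs to this set, as claimed.

Now let $R=\max\{p,q\}$ and

$$m_k=\big\lceil R\big(w(k)+\ln(2/\rho)\big)\big\rceil.$$

*Claim 2: $\sum_km_k^{-2}=+\infty$.*

The function $w$ is $1$-Lipschitz and bounded below by $\ln2$. So $m_k$ is at most a constant multiple of $w(s)$ for $s\in[k,k+1]$, and the claim follows from (1.4).

Along the subsequence provided by Lemma 2.2, consider the pointwise minimum

$$y_k=\min\big\{|v_{k+m_k}|,\ |z_{k-m_k}|\big\}.$$

On the one hand, $v_{k+m_k}-z_{k-m_k}\to0$, and so $\|y_k\|\to\rho$. On the other hand, the lattice property, (1.2), and Claim 1 give

$$\|y_k\|_Y\le e^{-(k+m_k)/p},\qquad\|y_k\|_{Z^*}\le e^{(k-m_k)/q}.$$

Thus $N_k(y_k)\le e^{-m_k/R}$, and

$$\|y_k\|\le\Lambda(e^k)N_k(y_k)\le e^{w(k)-m_k/R}\le\rho/2.$$

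This contradiction proves (i).

(ii): Take $\varphi$ and $\xi$ from Proposition 4.2. Choose $T$ with $(2+\Gamma)A_T(\xi)\le1/4$, and set $x_0=\xi(T)$. By Lemma 3.2, every iterate lies within $1/2$ of the unit sphere. If $\sum_n\gamma_n=+\infty$, the iterates converge weakly to the unique minimizer $0$. $\square$

**Example 5.2** (weighted norms)**.** On $\ell_2$, take $p=q=2$ and

$$\|x\|_Y^2=\sum_{i\ge1}a_i^2x_i^2,\qquad\|x\|_Z^2=\sum_{i\ge1}b_i^2x_i^2,$$

where $0<a_i\le b_i$ and $(b_i)$ is bounded. Up to a factor of at most $\sqrt2$, the constant $\Lambda(t)$ equals

$$\sup_i\min\big\{1/(\sqrt t\,a_i),\ \sqrt t\,b_i\big\}.$$

For $a_i=1/i$ and $b_i=a_i\exp((\ln i)^\sigma)$, with $0<\sigma\le1$, the quantity $\ln\Lambda(t)$ is of order $(\ln t)^\sigma$. So (1.2) forces norm convergence exactly when $\sigma\le1/2$.

**Remark 5.3.** Both halves of Theorem 5.1 use the lattice hypothesis, whereas Sections 2 and 3 do not. The test concerns the whole class of functions satisfying (1.2). When the integral converges, this class still contains well-behaved members, such as the even function $\|\cdot\|_Y^p$.

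## 6. Almost even functions and alternating projections

Call $\theta:\,]0,1]\to\,]0,+\infty[$ a *modulus* if $\theta$ is increasing and $\theta(h)/h$ is decreasing and at least $1$. A lower semicontinuous convex function with $\min\varphi=\varphi(0)=0$ is *$\theta$-even* if

$$\varphi(-x)\le\theta(h)\quad\text{whenever }x\in B,\ 0<h\le1,\ \varphi(x)\le h.$$

**Theorem 6.1** (the exact amount of symmetry)**.** *Let $\theta$ be a modulus, and set*

$$J=\int_0^1\frac{dh}{h\,\ln^2\!\big(2\theta(h)/h\big)}.$$

(i) *If $J=+\infty$, then in every Hilbert space, every proximal point iteration for a $\theta$-even function that starts in $B$ converges in norm.*

(ii) *If $J<+\infty$, then there are a continuous, sublinear, $\theta$-even function on $\ell_2$ and a unit vector $x_0$ with the following property: every iteration starting at $x_0$ with $\gamma_n\le1$ and $\sum_n\gamma_n=+\infty$ converges weakly, but not in norm.*

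*Proof.* The function $\omega(s)=\ln\big(2e^s\theta(e^{-s})\big)$ is increasing and at least $\ln2$ on $[0,+\infty[$. Moreover, $J=\int_0^\infty\omega^{-2}$.

(i): Put $m_k=\lceil\omega(2k)\rceil$ if this number is at most $k$, and put $m_k=+\infty$ otherwise. The series $\sum_k\lceil\omega(2k)\rceil^{-2}$ diverges, and the discarded terms have a finite sum. So $\sum_km_k^{-2}=+\infty$. If $m_k<+\infty$ and $x\in B\cap C_{k+m_k}$, then

$$\varphi(-x)\le e^{\omega(k+m_k)-k-m_k}\le e^{-k}.$$

Theorem 2.3 thus applies with $D=B$, $c=1$, and $z=0$.

(ii): Take $p=q=1$ and

$$\|x\|_Y=\sup_{i\in\mathbb N}e^{-i}|x_i|,\qquad\|x\|_Z=\sup_{i\in\mathbb N}\theta(e^{-i})|x_i|.$$

These are continuous lattice norms on $\ell_2$ that satisfy (4.1). If $0<|x_i|\le1$, then $\theta(e^{-i})|x_i|\le\theta(e^{-i}|x_i|)$. It follows that every lower semicontinuous convex function satisfying (1.2) is $\theta$-even.

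Given $s\ge0$, let $u$ be the standard unit vector with index $i=\lceil s+\omega(s)/2\rceil$. Then

$$N_s(u)=\max\big\{e^{s-i},\ 2e^{i-s-\omega(i)}\big\}\le6e^{-\omega(s)/2}.$$

Hence $w(s)\ge\omega(s)/2-\ln6$. Since $J<+\infty$ forces $\omega(s)\to+\infty$, the integral in (1.4) converges. Now apply Theorem 5.1(ii) with $\Gamma=1$. $\square$

The modulus $\theta(h)=h\exp((1+|\ln h|)^\sigma)$ gives the threshold $\sigma=1/2$ stated in the introduction. In particular, no Hölder modulus $\theta(h)=h^\lambda$ with $0<\lambda<1$ guarantees norm convergence.

We finish in the setting of [2]. Given a closed convex set $K$ and a unit vector $f$, the *Support Point Algorithm* starts at $y_0\in K$ and sets $y_{n+1}=P_K(y_n+\alpha_nf)$, where $\alpha_n>0$.

**Theorem 6.2** (sets between two cones)**.** *In the setting of Theorem 5.1, let $p=q=1$. In $X\times\mathbb R$, put $f=(0,-1)$ and $H=\{f\}^\perp$, and consider closed convex sets $K$ with*

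$$(6.1)\qquad\operatorname{epi}\|\cdot\|_Z\subseteq K\subseteq\operatorname{epi}\|\cdot\|_Y.$$

(i) *If (1.4) holds, then for every such $K$ and every $y_0\in K$, the sequence $((P_KP_H)^ny_0)$ and all sequences of the Support Point Algorithm converge in norm.*

(ii) *If (1.4) fails, then there are a closed convex cone $K$ satisfying (6.1) and a point $y_0\in K$ such that $((P_KP_H)^ny_0)$ converges weakly to $0$, but not in norm. The same is true of the Support Point Algorithm started at $y_0$, for all parameters $\alpha_n\in\,]0,1]$ with $\sum_n\alpha_n=+\infty$.*

*Proof.* A closed convex set satisfying (6.1) has $(0,1)$ as a recession direction. It is therefore the epigraph of a continuous convex function $\varphi$ with $\|\cdot\|_Y\le\varphi\le\|\cdot\|_Z$. For $r<\varphi(x)$, the formula for the projection onto an epigraph [3, Chapter 29] reads

$$P_K(x,r)=(x^+,\varphi(x^+)),\qquad\varphi(x^+)>r,\qquad x-x^+\in\big(\varphi(x^+)-r\big)\partial\varphi(x^+).$$

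Suppose an iterate of the Support Point Algorithm lies on the graph of $\varphi$. Then so do all later ones. Their first components form a proximal point iteration for $\varphi$, with parameters

$$0<\gamma_n=\alpha_n-\big(\varphi(x_n)-\varphi(x_{n+1})\big)\le\alpha_n.$$

As observed in [2], alternating projections are the special case $\alpha_n=|\langle f,y_n\rangle|$. This number is positive unless $y_n=0$, in which case the sequence stays at $0$.

(i): A sequence that never reaches the graph moves vertically downwards inside $K$, and so it converges. Otherwise, choose $R>0$ such that the first components lie in $rB$ for $r=R$. The points $x_n/R$ eventually form a proximal point iteration in $B$ for $\varphi(R\,\cdot)/R$, and this function satisfies (1.2). Theorem 5.1(i) and the continuity of $\varphi$ give norm convergence.

(ii): Take the sublinear $\varphi$ and the point $x_0$ from Theorem 5.1(ii), with $\Gamma=\max\{1,\sup_{x\in B}\|x\|_Z\}$. Set $K=\operatorname{epi}\varphi$ and $y_0=(x_0,\varphi(x_0))$. For both algorithms we have $\alpha_n\le\Gamma$, and hence $\|y_n\|\ge1/2$ for all $n$. The origin is the only point of $H\cap K$ and the only maximizer of $\langle f,\cdot\rangle$ on $K$. Weak convergence to $0$ thus follows from [5] and [2, Theorem 2.5], respectively. $\square$

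## References

[1] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., 28 (1978), 369–376.

[2] H. H. Bauschke, J. V. Burke, F. R. Deutsch, H. S. Hundal, and J. D. Vanderwerff, *A new proximal point iteration that converges weakly but not in norm*, Proc. Amer. Math. Soc., 133 (2005), 1829–1835.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces (Second Edition)*, Springer, 2017.

[4] H. H. Bauschke and T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829, 2026.

[5] L. M. Bregman, *The method of successive projection for finding a common point of convex sets*, Soviet Math. Dokl., 6 (1965), 688–692.

[6] H. Brézis and I. Ekeland, *Un principe variationnel associé à certaines équations paraboliques. Le cas indépendant du temps*, C. R. Acad. Sci. Paris Sér. A, 282 (1976), 971–974.

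[7] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), 329–345.

[8] R. E. Bruck, *Asymptotic convergence of nonlinear contraction semigroups in Hilbert space*, J. Funct. Anal., 18 (1975), 15–26.

[9] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., 29 (1991), 403–419.

[10] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), 35–61.

[11] E. Kopecká, *Spokes, mirrors and alternating projections*, Nonlinear Anal., 68 (2008), 1759–1764.

[12] B. Martinet, *Régularisation d'inéquations variationnelles par approximations successives*, Rev. Française Informat. Recherche Opérationnelle, 4 (1970), 154–158.

[13] E. Matoušková and S. Reich, *The Hundal example revisited*, J. Nonlinear Convex Anal., 4 (2003), 411–427.

[14] B. Nayroles, *Deux théorèmes de minimum pour certains systèmes dissipatifs*, C. R. Acad. Sci. Paris Sér. A, 282 (1976), 1035–1038.

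[15] H. Okochi, *A note on asymptotic strong convergence of nonlinear contraction semigroups*, Proc. Japan Acad. Ser. A Math. Sci., 56 (1980), 83–84.

[16] J. Peypouquet and S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal., 17 (2010), 1113–1163.

[17] U. Stefanelli, *The discrete Brezis–Ekeland principle*, J. Convex Anal., 16 (2009), 71–87.
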